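# How Much Do the Axioms Force? Least Squares and Maximum Entropy for a Fixed Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csiszár's axiomatic derivation of least squares and maximum entropy assumes that any system of linear constraints can occur. We determine what is left of his theorem on transitive projection rules when the measurement matrix $A$ is fixed, and only the data and the components known in advance vary. Every matrix $B$ whose kernel has the same sign patterns as that of $A$ yields rules that satisfy the postulates, adapted to this setting, but use $B^T$ in place of $A^T$. Unless $B$ is a rescaling of $A$, these rules do not extend to regular, local rules on all linear systems, and some of them minimize no function at all. For positive vectors we prove that there are no other rules, provided that $A$ has no zero column and every nonzero combination of its rows involves at least three components. No differentiability is assumed. For positive vectors, this gives a necessary and sufficient condition on $A$ for the postulates to force a Bregman divergence. In each dimension the condition holds for only finitely many kernels, up to rescaling.

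## 1. Introduction

In a linear inverse problem, a vector $\mathbf v$ is to be chosen from the solutions of $A\mathbf v=\mathbf b$, usually with the help of a prior guess $\mathbf u$. Csiszár (1991) showed that the postulates of regularity and locality force the choice to be made by minimizing a sum of functions of the components. Transitivity then leads to Bregman divergences, and further postulates single out least squares and minimum I-divergence.

These theorems concern rules defined on all linear systems, an assumption that Csiszár himself calls idealized. In his leading example, tomography, the matrix is fixed by the construction of the scanner. What changes from one problem to the next is the data, and perhaps the set of pixels whose values are known beforehand. We ask how far the characterization survives when the postulates are imposed only on the problems that can arise.

As an illustration, suppose that the total mass and the mean of a distribution on $\{1,\dots,n\}$ are measured. Minimum I-divergence gives $v_j=u_j\exp(\lambda_0+\lambda_1j)$ for the components not known in advance. We shall see that

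$$v_j=u_j\exp(\lambda_0+\lambda_1b_j)\tag{1.1}$$

satisfies the postulates equally well, for any strictly increasing sequence $b_j$.

In general, the examples have the form

$$\psi_j(v_j)=\psi_j(u_j)+(B^T\boldsymbol\lambda)_j,\qquad A\mathbf v=\mathbf b,\tag{1.2}$$

where the kernels of $A$ and $B$ have the same sign patterns (Theorem 1). Our main result is the converse, Theorem 2. For positive vectors, and under a nondegeneracy condition on $A$, the postulates force the form (1.2). Thus they produce the functions $\psi_j$, but they determine the matrix only up to its sign patterns. Theorem 3 identifies the matrices for which the Bregman characterization on positive vectors remains true. These include the matrix of row and column sums of a table with at least three rows and three columns. They exclude every generic matrix of rank between $2$ and $n-2$.

The postulates are given in Section 2 and the results in Section 3. Section 4 contains the lemmas and Section 5 the remaining proofs. The main step is to show that the updatings permitted by a rule form a local group that acts on each component separately. By the local solution of Hilbert's fifth problem, due to Goldbring (2010), this is a local Lie group. Positivity then forces it to act by translations.

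We turn to earlier work. Csiszár's approach was motivated by Shore and Johnson (1980); for a recent axiomatization see Trésor, van de Laar and de Vries (2026). Kumar and Sundaresan (2015) obtained further transitive rules by giving up locality, whereas we keep locality and restrict the problems. Particular matrices have been treated, under different axioms, in the theory of fair division. For a single sum constraint, the equal sacrifice theorem of Young (1988) is a close relative of Theorem 2. For row and column sums, see Balinski and Demange (1989) and Moulin and Sethuraman (2013). We know of no earlier classification for general matrices.

Equations of the form (1.2) are not new. In tomography, $B^T$ is called an unmatched backprojector [Zeng and Gullberg (2000)]. For $\psi_j=\log$, unique solvability under our sign condition is the generalized Birch theorem of Müller and Regensburger (2012) and Müller, Hofbauer and Regensburger (2019, Corollary 15). The existence part of Lemma 1 is a variant of that theorem. The idea of recovering a group from compatibility conditions between level sets comes from web geometry [Blaschke and Bol (1938)].

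## 2. Preliminaries and postulates

Let $V$ be $R$ or $R_+=(0,\infty)$, and let $S=V^n$ with $n\ge3$. The components of $\mathbf v$ with indices in $J$ form the vector $\mathbf v_J$. We write $\mathbf v[j{:}s]$ for $\mathbf v$ with its $j$th component replaced by $s$. The unit vectors are $\mathbf e_j$, and $\mathbf 1$ is their sum.

A *circuit* of a linear subspace $K\subset R^n$ is a nonzero vector of $K$ with minimal support. It is determined by its support up to a factor. A vector $\mathbf c$ *conforms* to $\mathbf z$ if $c_jz_j>0$ whenever $c_j\ne0$. We use repeatedly that every $\mathbf z\in K$ is a sum of circuits of $K$ conforming to $\mathbf z$ [Rockafellar (1969)].

Let $A$ be a $k\times n$ matrix of rank $r$. For a set $I$ of rows and a set $J$ of columns, put

$$K_{IJ}=\{\mathbf c:\ \operatorname{supp}\mathbf c\subset J,\ (A\mathbf c)_i=0\text{ for }i\in I\}.$$

We write $K_J$ when $I$ consists of all rows.

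**Definition 1.** $\mathscr L(A)$ is the family of sets $L_J(\mathbf y)=(\mathbf y+K_J)\cap S$, $\mathbf y\in S$. The larger family of all sets $(\mathbf y+K_{IJ})\cap S$ is denoted by $\mathscr L^*(A)$. The direction space of a member $L$ is denoted by $K(L)$.

In $\mathscr L(A)$, all measurements are made and the components outside $J$ are known. In $\mathscr L^*(A)$, measurements may also be omitted.

**Definition 2.** A *projection rule* on one of these families assigns to each member $L$ and each $\mathbf u\in S$ a point $\Pi(L|\mathbf u)\in L$, equal to $\mathbf u$ if $\mathbf u\in L$. It is *admissible* if the following hold for members of the family.

1. (Consistency) If $L'\subset L$ and $\Pi(L|\mathbf u)\in L'$, then $\Pi(L'|\mathbf u)=\Pi(L|\mathbf u)$.
2. (Distinctness) If $\Pi(L|\mathbf u)$ differs from $\mathbf u$ in the $j$th component and in no other, then the $j$th component is constant on $L$.
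3. (Continuity) For fixed $\mathbf u$ and $K$, the point $\Pi((\mathbf y+K)\cap S|\mathbf u)$ is continuous in $\mathbf y$.
4. (Locality) If $L'=L_0\times L_1'$ and $L''=L_0\times L_1''$ with $L_0\subset V^J$, and $\mathbf u'_J=\mathbf u''_J$, then $\Pi(L'|\mathbf u')_J=\Pi(L''|\mathbf u'')_J$.
5. (Transitivity) If $K(L')=K(L)$, then $\Pi(L'|\Pi(L|\mathbf u))=\Pi(L'|\mathbf u)$.

The rule is *subspace-transitive* if the last identity holds whenever $L'\subset L$.

**Remark.** Postulates 1, 3, 4 and 5 are those of Csiszár (1991), restricted to the family; postulate 5 is his parallel transitivity. His distinctness axiom compares two intersecting hyperplanes, and is therefore void on $\mathscr L(A)$. Postulate 2 takes its place. It holds for each of his regular, local rules, by the corollary to his Lemma 1 applied to a hyperplane on which the $j$th component is constant.

A *link function* is a continuous, strictly increasing function $\psi_j:V\to R$, with $\psi_j(0+)=-\infty$ if $V=R_+$. We write $\psi(\mathbf v)=(\psi_j(v_j))_j$. The *Bregman rule* with these links selects the point $\mathbf v\in L$ for which $\psi(\mathbf v)-\psi(\mathbf u)\perp K(L)$. This point minimizes the Bregman divergence of $\sum\varphi_j(v_j)$, where $\varphi_j'=\psi_j$. The links $\psi_j(s)=s$ and $\psi_j(s)=\log s$ give least squares and minimum I-divergence.

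We recall two results of Csiszár (1991) on rules defined for all linear systems. Here "regular" means consistent, distinct and continuous in his sense.

- By his Theorem 1, a regular, local selection rule minimizes a function $\sum f_j(v_j)$ that is continuously differentiable, is strictly quasiconvex, and has a global minimum at some $\mathbf v^0\in S$.
- By his Theorem 3, the regular, local, transitive projection rules are exactly the Bregman rules.

**Definition 3.** A matrix $B$ with $n$ columns is *sign-equivalent* to $A$ if the same sign vectors occur in $\ker A$ and in $\ker B$. It is a *rescaling* of $A$ if $\ker B=D\ker A$ for a positive diagonal matrix $D$. The matrix $A$ is *sign-rigid* if every sign-equivalent matrix is a rescaling of it. It is *diffuse* if it has no zero column and every nonzero vector in its row space has at least three nonzero components.

Sign-equivalent matrices are those with the same oriented matroid. They have the same linearly independent sets of columns. If $A$ is diffuse and $i\ne j$, then the coordinates $c_i,c_j$ are linearly independent on $\ker A$. Hence

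$$\text{some circuit of }\ker A\text{ has }c_j\ne0=c_i,\text{ and the columns other than }i,j\text{ have rank }r.\tag{2.1}$$

## 3. The results

For $K=K_{IJ}$ or $K=K_J$, let $\hat K$ be the subspace defined in the same way from $B$.

**Theorem 1.** *Let $V=R$ or $R_+$, let $B$ be sign-equivalent to $A$, and let $\psi_1,\dots,\psi_n$ be link functions.*

(i) *For each $L\in\mathscr L(A)$ and $\mathbf u\in S$ there is exactly one $\mathbf v\in L$ with*

$$\psi(\mathbf v)-\psi(\mathbf u)\perp\hat K,\qquad K=K(L).\tag{3.1}$$

*The resulting rule $\Pi_{B,\psi}$ is admissible and subspace-transitive. If $B$ is also $k\times n$ and all corresponding minors of $A$ and $B$ have equal signs, the same holds on $\mathscr L^*(A)$, and Csiszár's original distinctness axiom holds there as well.*

(ii) *If $B$ is not a rescaling of $A$, then for no $\mathbf u$ is $\Pi_{B,\psi}(\cdot|\mathbf u)$ the restriction of a regular, local selection rule defined on all linear systems.*

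These rules need not minimize any function, separable or not.

**Example 1.** Let $V=R_+$ and $n=4$, and let $A$ have rows $(1,1,1,1)$ and $(1,2,3,4)$. The vectors

$$\mathbf w^0=(3,124,20,5),\quad\mathbf w^1=(7,116,24,5),\quad\mathbf w^2=(5,116,30,1),\quad\mathbf w^3=(1,124,26,1)$$

have the same image under $A$. The ratios $w^3_j/w^1_j$ increase over $j=1,2,3$, and the ratios $w^0_j/w^2_j$ increase over $j=1,3,4$.

Put $b_j=\log(w^3_j/w^1_j)$ for $j\le3$. Choose $b_4>b_3$ so that $\log(w_j^0/w_j^2)$ is an affine function of $b_j$ on $\{1,3,4\}$. The matrix $B$ with rows $\mathbf 1$ and $(b_j)$ is sign-equivalent to $A$. Put $u_j=w^1_j$ for $j\le3$, and choose $u_4$ so that $\log(w^0_j/u_j)$ is affine in $b_j$ on $\{1,3,4\}$.

When the fourth component is known, the rule (1.1) selects $\mathbf w^1$ from a line containing $\mathbf w^0$, and $\mathbf w^3$ from a line containing $\mathbf w^2$. When the second component is known, it selects $\mathbf w^2$ from a line containing $\mathbf w^1$, and $\mathbf w^0$ from a line containing $\mathbf w^3$. A function $F$ whose unique minimizers are these selections would satisfy

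$$F(\mathbf w^0)>F(\mathbf w^1)>F(\mathbf w^2)>F(\mathbf w^3)>F(\mathbf w^0).$$

Csiszár's remaining postulates do not remove the examples of Theorem 1.

**Corollary 1.** *Let $n\ge4$, and let $A_0$ be any matrix whose rows include all vectors of zeros and ones. Let $A$ arise from $A_0$ by adding one row $\mathbf a$. If $\mathbf a$ lies outside a finite union of hyperplanes depending on $A_0$, there is a rule on $\mathscr L^*(A)$ with the following properties.*

- *It is admissible, subspace-transitive and scale-invariant, and it is translation-invariant if $V=R$.*
- *On $\mathscr L^*(A_0)$ it equals least squares if $V=R$, and minimum I-divergence if $V=R_+$.*
- *It has no regular, local extension to all linear systems.*

Semisymmetry, the proportional updating required of statistical rules, and composition consistency involve only members of $\mathscr L^*(A_0)$. So this rule satisfies whichever of them the corresponding classical rule satisfies.

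Our main result is that, for positive vectors and diffuse matrices, Theorem 1 gives all the examples.

**Theorem 2.** *Let $V=R_+$ and let $A$ be diffuse. A projection rule on $\mathscr L(A)$ is admissible if and only if it equals $\Pi_{B,\psi}$ for some $B$ sign-equivalent to $A$ and some link functions.*

*Moreover, $\Pi_{B,\psi}=\Pi_{\tilde B,\tilde\psi}$ if and only if $\tilde\psi_j=d_jψ_j+\mathrm{const}$ for each $j$ and $\ker B=D\ker\tilde B$, for some positive diagonal matrix $D=\operatorname{diag}(d_j)$.*

Scale invariance determines the links up to one parameter, but leaves $B$ free.

**Corollary 2.** *Under the assumptions of Theorem 2, suppose also that any two indices are joined by a chain of overlapping circuits of $\ker A$. Then the admissible rules satisfying $\Pi(\mu L|\mu\mathbf u)=\mu\Pi(L|\mathbf u)$ for all $\mu>0$ are exactly the rules $\Pi_{B,\psi}$ with $B$ sign-equivalent to $A$ and with all links equal to $\log s$, or all equal to $-s^{\alpha-1}$ for some $\alpha<1$.*

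Positivity cannot be omitted from Theorem 2.

**Example 2.** Let $V=R$ and $n\ge5$, and let $A$ have rows $(1)_j$, $(j)_j$ and $(j^2)_j$. This matrix is diffuse. Choose increasing homeomorphisms $\tau_j:R\to(j,j+1)$. From $L_J(\mathbf y)$ select the point $\mathbf v$ for which a single Möbius transformation takes $\tau_j(u_j)$ to $\tau_j(v_j)$ for all $j\in J$. We verify in Section 5 that this defines an admissible rule that is not of the form $\Pi_{B,\psi}$.

We can now say for which matrices Csiszár's Theorem 3 remains true on positive vectors. We leave aside components that are never measured or are always determined by the data.

**Theorem 3.** *Let $V=R_+$, and suppose that $A$ has no zero column and no unit vector in its row space. Every admissible rule on $\mathscr L(A)$ is the restriction of a Bregman rule if and only if $A$ is diffuse and sign-rigid.*

**Corollary 3.** (i) *For each $n$, the condition of Theorem 3 holds for only finitely many kernels, up to rescaling. It fails if $A$ is $r\times n$, $2\le r\le n-2$, and no $r\times r$ minor vanishes.*

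(ii) *The condition holds for every diffuse, totally unimodular matrix. In particular, it holds for the row and column sums of a table with at least three rows and three columns.*

## 4. Basic lemmas

Call a function on $S$ *$\mathbf c$-monotone* if it depends only on the components in $\operatorname{supp}\mathbf c$ and is strictly increasing in $c_jv_j$ for each $j\in\operatorname{supp}\mathbf c$. All our examples come from the first lemma.

**Lemma 1.** *Consider $\mathscr L(A)$ or $\mathscr L^*(A)$. To each vector $\mathbf c$ that is a circuit of some direction space, let a continuous $\mathbf c$-monotone function $h_{\mathbf c}$ be assigned. Put*

$$E_K(\mathbf u)=\{\mathbf v\in S:\ h_{\mathbf c}(\mathbf v)=h_{\mathbf c}(\mathbf u)\text{ for all circuits }\mathbf c\text{ of }K\}.$$

*Assume the following.*

(a) *$E_K(\mathbf u)$ is a topological manifold of dimension $n-\dim K$.*

(b) *$E_K(\mathbf u)\subset E_{K'}(\mathbf u)$ if $K'\subset K$. (For $\mathscr L(A)$ this is automatic.)*

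(c) *If $V=R_+$ and $\mathbf x$ is a boundary point of $S$ such that the numbers $c_j$ with $x_j=0$ are nonnegative and not all zero, then $h_{\mathbf c}(\mathbf v)\to-\infty$ as $\mathbf v\to\mathbf x$.*

*Then each $L$ meets $E_{K(L)}(\mathbf u)$ in exactly one point, and selecting this point defines an admissible, subspace-transitive rule.*

**Proof.** Let $\pi:R^n\to R^n/K$ be the quotient map and let $E=E_K(\mathbf u)$. If $\mathbf v'-\mathbf v$ is a nonzero vector of $K$, a circuit conforming to it gives $h_{\mathbf c}(\mathbf v')>h_{\mathbf c}(\mathbf v)$. So $\pi$ is injective on $E$. By (a) and invariance of domain, it maps $E$ homeomorphically onto an open subset of the connected set $\pi(S)$.

To see that this subset is closed, let $\mathbf v^m\in E$ and $\pi(\mathbf v^m)\to\pi(\mathbf y)$ with $\mathbf y\in S$. If the sequence is unbounded, then along a subsequence $\|\mathbf v^m\|\to\infty$ and $\mathbf v^m/\|\mathbf v^m\|\to\mathbf z\in K\setminus\{\mathbf 0\}$. For a circuit $\mathbf c$ conforming to $\mathbf z$ we have $c_jv^m_j\to\infty$ on its support. Then eventually $h_{\mathbf c}(\mathbf v^m)>h_{\mathbf c}(\mathbf u)$, a contradiction.

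So a subsequence converges to some $\mathbf x$ with $\mathbf y-\mathbf x\in K$. If $\mathbf x\notin S$, take a circuit conforming to $\mathbf y-\mathbf x$ whose support contains an index with $x_j=0$. Then (c) contradicts $h_{\mathbf c}(\mathbf v^m)=h_{\mathbf c}(\mathbf u)$. Thus $\mathbf x\in E$, and $\pi:E\to\pi(S)$ is a homeomorphism. This proves existence, uniqueness and continuity.

Consistency follows from (b). So do both kinds of transitivity, since $\mathbf v\in E_K(\mathbf u)$ and $K'\subset K$ imply $E_{K'}(\mathbf v)=E_{K'}(\mathbf u)$. If $\mathbf v\in E_K(\mathbf u)$ differs from $\mathbf u$ exactly in the $j$th component, then no circuit of $K$ has $c_j\ne0$. This gives distinctness.

In the situation of the locality postulate, each circuit of $K(L'')$ is supported either in $J$ or in its complement. Those of the first kind are also circuits of $K(L')$. Hence the vector that agrees with $\Pi(L'|\mathbf u')$ on $J$ and with $\Pi(L''|\mathbf u'')$ elsewhere lies in $L''\cap E_{K(L'')}(\mathbf u'')$. By uniqueness it equals $\Pi(L''|\mathbf u'')$. □

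In the rest of this section $V=R_+$, the matrix $A$ is diffuse, and $\Pi$ is admissible on $\mathscr L(A)$. Circuits are those of $\ker A$. A *basis* is a set of $r$ indices whose columns are linearly independent.

Write $\mathbf u\sim_J\mathbf v$ if $\Pi(L_J(\mathbf v)|\mathbf u)=\mathbf v$. We omit the subscript $J$ when it is $\{1,\dots,n\}$. The relation is reflexive, and it is transitive by postulate 5. It is also symmetric, because $\mathbf u\sim_J\mathbf v$ gives

$$\Pi(L_J(\mathbf u)|\mathbf v)=\Pi(L_J(\mathbf u)|\mathbf u)=\mathbf u.$$

Each class meets each set $L_J(\mathbf y)$ exactly once. By continuity, each class is a continuous image of $S$, and so is connected. By locality, whether $\mathbf u\sim_J\mathbf v$ depends only on $\mathbf u_J$ and $\mathbf v_J$. By consistency, $\mathbf u\sim_J\mathbf v$ implies $\mathbf u\sim_{J'}\mathbf v$ for $J'\subset J$.

**Lemma 2.** *For each circuit $\mathbf c$, with support $C$, there is a continuous $\mathbf c$-monotone function $h_{\mathbf c}$ whose level sets are the classes of $\sim_C$.*

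**Proof.** Since $K_C=R\mathbf c$, we may define $h=h_{\mathbf c}$ and $\sigma$ by

$$\Pi(L_C(\mathbf 1)|\mathbf x)=\mathbf 1+h(\mathbf x)\mathbf c,\qquad\Pi(L_C(\mathbf y)|\mathbf x)=\mathbf y-\sigma(\mathbf x,\mathbf y)\mathbf c.$$

The level sets of $h$ are the classes, and $h$ depends only on $\mathbf x_C$. Its range is the open interval $H=\{t:\mathbf 1+t\mathbf c\in S\}$, which contains $0$.

The function $\sigma(\mathbf x,\cdot)$ is continuous and vanishes exactly on the class of $\mathbf x$. It therefore has constant sign on each class. Evaluating it at $\mathbf 1+h(\mathbf y)\mathbf c$ gives

$$\operatorname{sign}\sigma(\mathbf x,\mathbf y)=\operatorname{sign}\big(h(\mathbf y)-h(\mathbf x)\big).$$

So the sets $\{h>t\}$ and $\{h<t\}$ are open, and $h$ is continuous. Since $\sigma(\mathbf x,\mathbf x+t\mathbf c)=t$, the function $h$ maps each set $L_C(\mathbf y)$ onto $H$, increasingly in the direction $\mathbf c$.

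Let $j\in C$. By distinctness, $h(\mathbf x+\delta\mathbf e_j)-h(\mathbf x)$ never vanishes for $\mathbf x\in S$ and $\delta>0$, so it has constant sign. Since $h_{-\mathbf c}=-h_{\mathbf c}$, we may assume $c_j>0$, and we must show that this sign is positive.

The points $\mathbf 1-\mathbf e_j+t\mathbf c$ lie in $S$ for small $t>0$, and they approach the end of their line as $t\downarrow0$. So $h$ tends to $\inf H<0$ along them. If the sign were negative, we would have $h(\mathbf 1-\mathbf e_j+t\mathbf c)>h(\mathbf 1+t\mathbf c)=t>0$, a contradiction. □

Let $\Gamma=\{(\mathbf u,\mathbf v):\mathbf u\sim\mathbf v\}$. For a basis $N$ and $j\notin N$, let $\mathbf c(j)$ be a circuit supported in $N\cup\{j\}$. Its $j$th component is nonzero.

**Lemma 3.** (i) *$\mathbf u\sim\mathbf v$ if and only if $h_{\mathbf c}(\mathbf u)=h_{\mathbf c}(\mathbf v)$ for all circuits $\mathbf c$.*

(ii) *For each basis $N$, the map $(\mathbf u,\mathbf v)\mapsto(\mathbf u,\mathbf v_N)$ is injective on $\Gamma$. Near each of its points, $\Gamma$ coincides with the solution set of*

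$$h_{\mathbf c(j)}(\mathbf u)=h_{\mathbf c(j)}(\mathbf v),\qquad j\notin N.\tag{4.1}$$

**Proof.** (i) Necessity is consistency. Conversely, suppose the equalities hold, and put $\mathbf v'=\Pi(L(\mathbf v)|\mathbf u)$. Then $\mathbf v'-\mathbf v\in\ker A$, and $h_{\mathbf c}(\mathbf v')=h_{\mathbf c}(\mathbf v)$ for all circuits. No circuit can conform to $\mathbf v'-\mathbf v$, so $\mathbf v'=\mathbf v$.

(ii) We first show that $\Pi(L(\mathbf y)|\mathbf u)$ is jointly continuous. Let $(\mathbf u^m,\mathbf y^m)\to(\mathbf u,\mathbf y)$, and let $\mathbf v^m$ and $\mathbf v$ be the corresponding selections. As in Lemma 1, the sequence $\mathbf v^m$ is bounded, since otherwise $h_{\mathbf c}(\mathbf v^m)>h_{\mathbf c}(\mathbf u^m)$ for some $\mathbf c$ and $m$.

Suppose that a subsequence converges to $\mathbf x\ne\mathbf v$. Let $\mathbf c$ conform to $\mathbf v-\mathbf x\in\ker A$, and put $\mathbf w=(\mathbf x+\mathbf v)/2\in S$. Far along the subsequence,

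$$h_{\mathbf c}(\mathbf u^m)=h_{\mathbf c}(\mathbf v^m)<h_{\mathbf c}(\mathbf w)<h_{\mathbf c}(\mathbf v)=h_{\mathbf c}(\mathbf u).$$

This contradicts the continuity of $h_{\mathbf c}$.

It follows that $\Gamma$ is homeomorphic to $S\times A(S)$, a manifold of dimension $n+r$. Given $\mathbf u$ and $\mathbf v_N$, the equations (4.1) have at most one solution, by strict monotonicity. So the map in (ii) is injective, and its image is open by invariance of domain.

If $(\mathbf u',\mathbf v')$ is close to a point of $\Gamma$ and solves (4.1), then $(\mathbf u',\mathbf v'_N)$ lies in this image. Its preimage also solves (4.1), and so equals $(\mathbf u',\mathbf v')$. □

For $(\mathbf u,\mathbf v)\in\Gamma$, define

$$T_j^{\mathbf u,\mathbf v}=\{(s,t)\in V^2:\ \mathbf u[j{:}s]\sim\mathbf v[j{:}t]\}.$$

The next lemma says that a single updating $\mathbf u\mapsto\mathbf v$ extends canonically to a componentwise transformation.

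**Lemma 4.** (i) *$T_j^{\mathbf u,\mathbf v}$ is the graph of an increasing homeomorphism between open intervals, taking $u_j$ to $v_j$. The function $(\mathbf u,\mathbf v,s)\mapsto T_j^{\mathbf u,\mathbf v}(s)$ is continuous, and its domain is open in $\Gamma\times V$.*

(ii) *Let $T=T^{\mathbf u,\mathbf v}$ be the product of these maps. If $T(\mathbf u')=\mathbf v'$, then $\mathbf u'\sim\mathbf v'$ and $T^{\mathbf u',\mathbf v'}=T$.*

**Proof.** Let $\mathbf c$ be any circuit with $c_j\ne0$. We claim that

$$T_j^{\mathbf u,\mathbf v}=\{(s,t):\ h_{\mathbf c}(\mathbf u[j{:}s])=h_{\mathbf c}(\mathbf v[j{:}t])\}.\tag{4.2}$$

The two functions compared on the right are continuous and strictly monotone in the same sense. So the right side is the graph of an increasing homeomorphism between open intervals, and in particular it is connected. The left side is a nonempty closed subset of it, by Lemma 3(i).

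Extend $\operatorname{supp}\mathbf c\setminus\{j\}$ to a basis $N$. Then $j\notin N$, and we may take $\mathbf c(j)=\mathbf c$. The other equations in (4.1) do not involve the $j$th components. By Lemma 3(ii), the subset is therefore also open. This proves (4.2). The remaining assertions of (i) follow from (4.2) by the intermediate value theorem.

For (ii) it suffices to change one component at a time, say the $i$th. Then $\mathbf u'\sim\mathbf v'$ and $T_i$ is unchanged, both by definition. For $j\ne i$, use (2.1) to choose the circuit in (4.2) with $c_i=0$. This shows that $T_j$ is unchanged too. □

**Lemma 5.** *Each factor of $S=V^n$ carries a real analytic structure, compatible with its topology, for which there is an $r$-dimensional Lie algebra $\mathfrak g$ of analytic vector fields $X(\mathbf v)=(X_1(v_1),\dots,X_n(v_n))$ with the following properties.*

(i) *Every integral curve of every $X\in\mathfrak g$ lies in one class of $\sim$.*

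(ii) *For every $\mathbf u\in S$ and every $J$, the linear functionals $X\mapsto X_j(u_j)$, $j\in J$, are independent if and only if the columns of $A$ indexed by $J$ are independent.*

**Proof.** Let $G$ be the class of $\mathbf 1$. It is homeomorphic to $A(S)$, hence locally Euclidean of dimension $r$. For $g\in G$, put $g*\mathbf u=T^{\mathbf 1,g}(\mathbf u)$. By Lemma 4, this is defined and continuous on an open subset of $G\times S$, and $g*\mathbf u\sim\mathbf u$. Also $\mathbf 1*\mathbf u=\mathbf u$ for all $\mathbf u$, and $g*\mathbf 1=g$ for all $g$.

Define a partial product on $G$ by $gg'=g*g'$. Suppose that $gg'$, $\mathbf u'=g'*\mathbf u$ and $\mathbf u''=g*\mathbf u'$ are defined. For each $j$, Lemma 4 gives

$$\mathbf 1[j{:}u_j]\sim g'[j{:}u'_j]\sim(gg')[j{:}u''_j].$$

Hence

$$(gg')*\mathbf u=g*(g'*\mathbf u).\tag{4.3}$$

In particular, the product is associative where it is defined.

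For $g$ near $\mathbf 1$, put $g^{-1}=T^{g,\mathbf 1}(\mathbf 1)$. This depends continuously on $g$. By Lemma 4(ii), $T^{\mathbf 1,g^{-1}}=T^{g,\mathbf 1}$, which is the inverse of $T^{\mathbf 1,g}$. So $gg^{-1}=g^{-1}g=\mathbf 1$, and $G$ is a local group.

Goldbring (2010) proved that every locally Euclidean local group is locally isomorphic to a Lie group. We may therefore identify a neighborhood of the identity of $G$ with a neighborhood of the identity in an $r$-dimensional Lie group.

For a basis $N$ and $\mathbf u\in S$, the orbit map

$$g\mapsto(g*\mathbf u)_N\tag{4.4}$$

is injective. Indeed, $(g*\mathbf u)_N$ determines $\mathbf v=g*\mathbf u$ by Lemma 3(ii), and then $g=T^{\mathbf u,\mathbf v}(\mathbf 1)$ by Lemma 4(ii). By invariance of domain, (4.4) is open. Every index belongs to a basis, so the local action of $G$ on each factor $V$ has open orbit maps.

The usual coset construction now makes this action analytic. Fix a point $s$ of one factor. Its stabilizer is a closed local subgroup. By Cartan's theorem, it coincides near the identity with the local subgroup generated by a subalgebra $\mathfrak h$. If $\mathfrak m$ is a linear complement of $\mathfrak h$, then $\xi\mapsto\exp(\xi)*s$ maps a neighborhood of $0$ in $\mathfrak m$ homeomorphically onto a neighborhood of $s$. In this chart the action near the identity is the analytic action on local cosets. Any two such charts are analytically compatible, because the orbit map at a common point is an analytic submersion in both.

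Let $\mathfrak g$ be the Lie algebra of infinitesimal generators of the action on $S$. Assertion (i) holds because $g*\mathbf u\sim\mathbf u$.

By (4.3), the map (4.4) has constant rank near the identity. Being injective, it has rank $r$. This gives $\dim\mathfrak g=r$, and proves the independence in (ii) for bases and their subsets. If the functionals were independent on the support $C$ of a circuit $\mathbf c$, the points $(g*\mathbf u)_C$ would fill an open set. This is impossible, since they lie in one level set of $h_{\mathbf c}$. □

## 5. Proofs of the main results

**Proof of Theorem 1.** (i) Under either hypothesis, $K_{IJ}$ and $\hat K_{IJ}$ contain the same sign vectors for all the pairs $I,J$ concerned. For $\mathscr L^*(A)$ this holds because, by Cramer's rule, the signs of the minors determine the signs of the circuits. In particular, the two spaces have equal dimension.

We have $K_{IJ}\cap K_{I'J'}=K_{I\cup I',J\cap J'}$, and likewise for $B$. Comparing dimensions gives

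$$K'\subset K\quad\text{if and only if}\quad\hat K'\subset\hat K.\tag{5.1}$$

Thus $K\mapsto\hat K$ is well defined and injective.

If $\mathbf c$ is a circuit of a direction space, then $R\mathbf c$ is itself a direction space. Choose $\hat{\mathbf c}$ in the corresponding line for $B$, with the same signs as $\mathbf c$, and put $h_{\mathbf c}(\mathbf v)=\hat{\mathbf c}^T\psi(\mathbf v)$. As $\mathbf c$ runs through the circuits of $K$, the vectors $\hat{\mathbf c}$ span $\hat K$. So

$$E_K(\mathbf u)=\psi^{-1}\big(\psi(\mathbf u)+\hat K^\perp\big).$$

Condition (a) of Lemma 1 holds because $\psi$ is a homeomorphism onto an open box. Condition (b) follows from (5.1), and (c) from $\psi_j(0+)=-\infty$. Lemma 1 now gives the rule and its properties.

Finally, suppose that two hyperplanes of the family, with direction spaces $K$ and $K'$, yield the same point $\mathbf v\ne\mathbf u$. Then $\hat K$ and $\hat K'$ both equal the orthogonal complement of $\psi(\mathbf v)-\psi(\mathbf u)$. So $K=K'$ and the hyperplanes coincide. This is the original distinctness axiom.

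(ii) Suppose that an extension exists. By Csiszár's Theorem 1, it minimizes a function $\sum f_j(v_j)$ as described in Section 2, with global minimum at $\mathbf v^0$. The point $\mathbf v^0$ is selected from $L(\mathbf v^0)$, so $\psi(\mathbf v^0)-\psi(\mathbf u)$ lies in the row space of $B$.

For small $\boldsymbol\lambda$, the point $\mathbf v=\psi^{-1}(\psi(\mathbf v^0)+B^T\boldsymbol\lambda)$ is therefore selected from $L(\mathbf v)$. Let $\mathbf b_j$ be the columns of $B$, and put

$$\theta_j(t)=f_j'\big(\psi_j^{-1}(\psi_j(v^0_j)+t)\big).$$

The first order condition at $\mathbf v$ reads

$$\sum_jc_j\,\theta_j(\mathbf b_j^T\boldsymbol\lambda)=0,\qquad\mathbf c\in\ker A.\tag{5.2}$$

By strict quasiconvexity, $f_j$ strictly decreases up to $v_j^0$ and strictly increases afterwards. So $t\theta_j(t)\ge0$, and $\theta_j$ does not vanish identically on any interval. By rotational symmetry, for small $\varepsilon$,

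$$\int_{\|\boldsymbol\lambda\|<\varepsilon}\theta_j(\mathbf b_j^T\boldsymbol\lambda)\,\boldsymbol\lambda\,d\boldsymbol\lambda=d_j\mathbf b_j\quad\text{with }d_j>0.$$

(If $\mathbf b_j=\mathbf 0$, take $d_j=1$.) Multiplying (5.2) by $\boldsymbol\lambda$ and integrating gives $\sum c_jd_j\mathbf b_j=\mathbf 0$. Thus $D\ker A\subset\ker B$. The dimensions are equal, so $B$ is a rescaling of $A$. □

**Proof of Corollary 1.** Each minor of $A$ that involves the new row is a linear function of $\mathbf a$. Exclude the zero sets of those that are not identically zero. In particular, the components of $\mathbf a$ are then distinct.

Replace $\mathbf a$ by a nearby vector $\mathbf a'$ whose first four components have a different cross ratio, and call the resulting matrix $B$. All minors keep their signs. Apply Theorem 1(i) with $\psi_j(s)=s$ if $V=R$, and with $\psi_j(s)=\log s$ if $V=R_+$. The invariance properties and the agreement on $\mathscr L^*(A_0)$ are immediate from (3.1).

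The cross ratio of four columns of a two-row matrix is unchanged by row operations and by scaling the columns. So the matrix with rows $\mathbf 1,\mathbf a'$ is not a rescaling of the matrix with rows $\mathbf 1,\mathbf a$. Theorem 1(ii), applied to these two matrices, rules out an extension. □

**Proof of Theorem 2.** Sufficiency is contained in Theorem 1. Let $\Pi$ be admissible, and take $\mathfrak g$ from Lemma 5. By (2.1) and Lemma 5(ii),

$$\text{every nonzero }X\in\mathfrak g\text{ has at least three components that are not identically zero.}\tag{5.3}$$

Let $\mathfrak g_j$ be the algebra of $j$th components. Its fields have no common zero, by Lemma 5(ii). We use Lie's classification on the line [see Olver (1995), Chapter 2]. It states that a finite-dimensional Lie algebra of analytic vector fields without a common zero is, in a suitable local coordinate $t$, one of

$$\langle\partial_t\rangle,\qquad\langle\partial_t,\,t\partial_t\rangle,\qquad\langle\partial_t,\,t\partial_t,\,t^2\partial_t\rangle.$$

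By analyticity, the same case occurs at all points of the factor. Two such coordinates differ by an affine map in the first two cases, and by a Möbius map in the third. So a coordinate can be continued along all of $V$. In the first two cases we obtain a diffeomorphism $\psi_j$ onto an interval, which we take to be increasing. In the third we obtain a local diffeomorphism $\psi_j$ into the real projective line. We show that only the first case occurs.

*Step 1. The boundary.* No class of $\sim$ accumulates at a point $\mathbf z$ that has $z_j=0$ and all other components in $V$. Indeed, a small multiple $\mathbf c$ of a circuit with $c_j>0$ satisfies $\mathbf z+\mathbf c\in S$. If $\mathbf v^m\sim\mathbf u$ and $\mathbf v^m\to\mathbf z$, continuity gives

$$\mathbf v^m=\Pi(L(\mathbf v^m+\mathbf c)|\mathbf u)\to\Pi(L(\mathbf z+\mathbf c)|\mathbf u)\in S,$$

a contradiction.

Suppose now that $\psi_j$ is injective and has a limit $e$ at $0$, lying in $R$ in the first two cases and in the projective line in the third. Some field of the normal form is nonzero at $e$. Changing its sign if necessary, its integral curves starting in $\psi_j(V)$ near $e$ reach $e$ in arbitrarily short time.

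Choose $X\in\mathfrak g$ with this $j$th component, and start its flow at $\mathbf 1[j{:}s]$ with $s$ small. The $j$th component tends to $0$ while the others converge in $V$. By Lemma 5(i), this contradicts the preceding paragraph. In particular, $\psi_j(0+)=-\infty$ in the first two cases.

*Step 2. The third case does not occur.* Suppose that $\mathfrak g_j\cong\mathfrak{sl}_2(R)$, and let $\mathfrak n_i$ be the kernel of $\mathfrak g\to\mathfrak g_i$. Since $\mathfrak g_j$ is simple, each ideal $\mathfrak n_i$ maps either to $0$ or onto $\mathfrak g_j$.

If all $\mathfrak n_i$ with $i\ne j$ mapped onto $\mathfrak g_j$, so would their iterated bracket. But this bracket lies in $\bigcap_{i\ne j}\mathfrak n_i$, which is zero by (5.3). So $\mathfrak n_i\subset\mathfrak n_j$ for some $i\ne j$. As $\dim\mathfrak g_i\le3$, equality holds.

Fix $s\in V$. The fields with $X_i(s)=0$ form a subalgebra of codimension one that contains $\mathfrak n_j$. Its image is a two-dimensional subalgebra of $\mathfrak{sl}_2(R)$, that is, the stabilizer of a point $p$ of the projective line. So the functionals $X\mapsto X_i(s)$ and $X\mapsto X_j(s')$ are dependent exactly when $\psi_j(s')=p$.

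By Lemma 5(ii), this happens for all $s'$ or for none. Since $\psi_j$ is not constant, it omits $p$. It is therefore a monotone map into an affine line, and has a limit at $0$ in the projective line. This contradicts Step 1.

*Step 3. The second case does not occur.* Use the coordinates $t_j=\psi_j(v_j)$. They range over an open box whose sides are all unbounded below. There are linear functionals $\alpha_j,\beta_j$ on $\mathfrak g$ with

$$X_j=\big(\alpha_j(X)+\beta_j(X)t_j\big)\partial_{t_j},\qquad[X,Y]_j=\big(\alpha_j(X)\beta_j(Y)-\alpha_j(Y)\beta_j(X)\big)\partial_{t_j}.\tag{5.4}$$

Suppose that one of the $\beta_j$, say $\beta$, is nonzero, and let $Q=\{j:\beta_j=\beta\}$. Choose $Y\in\mathfrak g$ with $\beta(Y)=1$ and $\beta_j(Y)\ne1$ for $j\notin Q$. Shift the coordinates so that $\alpha_j(Y)=0$ for $j\in Q$. Let $W\subset R^Q$ be the space of constant fields in $\mathfrak g$ that vanish outside $Q$.

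On constant fields, $Z\mapsto[Z,Y]$ multiplies the $j$th component by $\beta_j(Y)$. A polynomial in this operator therefore deletes the components outside $Q$ and keeps the others. Applying it to the constant field $[X,Y]$ shows that $(\alpha_j(X))_{j\in Q}\in W$ for every $X\in\mathfrak g$. Hence, at each point $\mathbf t$ of the box,

$$\{X(\mathbf t)_Q:\ X\in\mathfrak g\}=W+R\,\mathbf t_Q.\tag{5.5}$$

Let $M$ be the orthogonal complement of $W$ in $R^Q$. Since $\partial_{t_j}\in\mathfrak g_j$, no coordinate vanishes identically on $W$. So $M$ contains no unit vector. By (5.3), every nonzero vector of $W$ has at least three nonzero components. So $M\ne\{\mathbf 0\}$, and any two coordinates are linearly independent on $M$.

Let $\boldsymbol\gamma$ be a circuit of $M$, with support $U$. The restriction of $W$ to $U$ is the hyperplane orthogonal to $\boldsymbol\gamma$. By (5.5), the functionals $X\mapsto X_j(t_j)$, $j\in U$, are independent exactly when $\boldsymbol\gamma^T\mathbf t_Q\ne0$. This holds somewhere in the box, and hence everywhere by Lemma 5(ii). Thus $\boldsymbol\gamma^T\mathbf t_Q$ has constant sign. Letting one coordinate at a time tend to $-\infty$, we conclude that

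$$\text{the nonzero components of any circuit of }M\text{ have one sign.}\tag{5.6}$$

Take a circuit $\boldsymbol\gamma\ge\mathbf 0$ of $M$ and two indices $i\ne j$ in its support. These coordinates are independent on $M$, so there is a circuit $\boldsymbol\gamma'$ with $\gamma'_i=0$ and $\gamma_j'=\gamma_j$. By (5.6), $\boldsymbol\gamma'\ge\mathbf 0$.

Some circuit conforming to $\boldsymbol\gamma-\boldsymbol\gamma'$ has a positive $i$th component. By (5.6) it is nonnegative, so it is supported where $\gamma_l>\gamma_l'$. Its support thus lies in $\operatorname{supp}\boldsymbol\gamma\setminus\{j\}$. This contradicts the minimality of $\operatorname{supp}\boldsymbol\gamma$.

*Step 4. Identification of the rule.* We have shown that the $\psi_j$ are link functions, and that in the coordinates $\psi(\mathbf v)$ the algebra $\mathfrak g$ consists of constant fields. Let $B$ be a matrix whose row space is this space of constants. By Lemma 5(ii), the circuits of $\ker A$ and $\ker B$ have the same supports.

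Let $\mathbf c$ and $\hat{\mathbf c}$ be such circuits with common support $C$, and suppose that $c_i\hat c_i>0>c_j\hat c_j$. The vector $\mathbf e_i/\hat c_i-\mathbf e_j/\hat c_j$ is orthogonal to $\hat{\mathbf c}$, so it agrees on $C$ with a field in $\mathfrak g$. Along this field $h_{\mathbf c}$ strictly increases, contrary to Lemma 5(i). So $\hat{\mathbf c}$ has the signs of $\mathbf c$ or of $-\mathbf c$. By conformal decomposition, $B$ is sign-equivalent to $A$.

Let $K(L)=K_J$ and $\mathbf v=\Pi_{B,\psi}(L|\mathbf u)$. By (3.1), $\psi(\mathbf v)-\psi(\mathbf u)$ agrees on $J$ with some $X\in\mathfrak g$. Define $\mathbf w(\tau)\in S$ by

$$\psi(\mathbf w(\tau))=(1-\tau)\psi(\mathbf u)+\tau\psi(\mathbf v),\qquad0\le\tau\le1.$$

Near any $\tau_0$, the components of $\mathbf w(\tau)$ in $J$ follow the integral curve of $X$ through $\mathbf w(\tau_0)$. Hence $\mathbf w(\tau)\sim_J\mathbf w(\tau_0)$ for $\tau$ near $\tau_0$. By connectedness $\mathbf u\sim_J\mathbf v$, that is, $\Pi(L|\mathbf u)=\mathbf v$.

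*Step 5. Uniqueness.* Suppose that $\Pi_{B,\psi}=\Pi_{\tilde B,\tilde\psi}$. Given $j$, take a circuit whose support $C$ contains $j$. Since no column is zero, $C$ contains another index $i$. Consider pairs $\mathbf u,\mathbf v$ that agree outside $\{i,j\}$, with $u_i$ and $v_i$ fixed.

For such pairs, $\mathbf u\sim_C\mathbf v$ is equivalent both to an equation $\psi_j(v_j)-\psi_j(u_j)=\delta$ and to an equation $\tilde\psi_j(v_j)-\tilde\psi_j(u_j)=\tilde\delta$. As $v_i$ varies, all small $\delta$ occur. So the increment of the continuous function $\tilde\psi_j\circ\psi_j^{-1}$ over a short interval depends only on the length of the interval. This function is therefore affine, with some slope $d_j>0$.

Comparing the two descriptions of a class of $\sim$ now shows that the row space of $\tilde B$ is $D$ times that of $B$. Equivalently, $\ker B=D\ker\tilde B$. The converse is immediate from (3.1). □

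**Proof of Corollary 2.** The listed rules are scale-invariant by (3.1). Conversely, let $\Pi_{B,\psi}$ be scale-invariant, normalized by $\psi_j(1)=0$. For each $\mu>0$, the links $\psi_j(\mu\,\cdot)$ define the same rule with the same $B$. By the uniqueness statement,

$$\psi_j(\mu s)=\psi_j(\mu)+d_j(\mu)\psi_j(s),\qquad D(\mu)\ker B=\ker B.$$

Every circuit of $\ker B$ is thus an eigenvector of $D(\mu)$. By the chain condition, $d_j(\mu)=d(\mu)$ does not depend on $j$. The function $d$ is continuous and multiplicative, so $d(\mu)=\mu^{\alpha-1}$ for some $\alpha$.

If $\alpha=1$, each $\psi_j$ is a multiple of the logarithm. Otherwise, interchanging $\mu$ and $s$ shows that $\psi_j(s)$ is a multiple of $s^{\alpha-1}-1$, and $\psi_j(0+)=-\infty$ requires $\alpha<1$. Additive constants do not affect the rule, and positive factors can be absorbed in $B$. □

**Verification of Example 2.** The circuits of $\ker A$ are supported on four indices and have alternating signs. For $t_1<t_2<t_3<t_4$, the cross ratio

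$$\chi=\frac{(t_2-t_1)(t_4-t_3)}{(t_3-t_2)(t_4-t_1)}$$

is strictly decreasing in $t_1$ and $t_3$, and strictly increasing in $t_2$ and $t_4$. So $\pm\chi$, evaluated at the four numbers $\tau_j(v_j)$, gives a $\mathbf c$-monotone function $h_{\mathbf c}$.

For $|J|\ge4$, the set $E_{K_J}(\mathbf u)$ is described by the Möbius condition of the example. Three components in $J$ range over an open set and determine the other components in $J$ continuously. So this set is a manifold of dimension $3+n-|J|=n-\dim K_J$. For $|J|\le3$ it equals $S$. Lemma 1 gives admissibility.

Every rule $\Pi_{B,\psi}$ has the following property: if $\mathbf u\sim\mathbf v$ and $u_1=v_1$, then $\mathbf u[1{:}s]\sim\mathbf v[1{:}s]$ for all $s$. For the present rule, obtain $\mathbf v$ from $\mathbf u$ by a Möbius map $g$ that fixes $\tau_1(u_1)$ and is close to, but different from, the identity. The other components determine $g$. The property would therefore force $g$ to fix all of $(1,2)$, which is impossible. □

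**Proof of Theorem 3.** Suppose that $A$ is diffuse and sign-rigid. By Theorem 2, an admissible rule equals $\Pi_{B,\psi}$ with $\ker B=D\ker A$. Then $\hat K_J=DK_J$, and (3.1) defines the Bregman rule with links $d_j\psi_j$.

If $A$ is not sign-rigid, Theorem 1 gives an admissible rule that is not the restriction of a Bregman rule.

Finally, suppose that $A$ is not diffuse. By our assumptions there are $i\ne j$ and $\kappa\ne0$ such that $c_j=\kappa c_i$ on $\ker A$, and some circuit has $c_i\ne0$. Let $\eta$ be a smooth function on $R^2$ that vanishes outside the disc of radius $1/2$ about $(2,1)$, is nonzero at $(2,1)$, and has both partial derivatives less than $1$ in absolute value. Put

$$\Psi(\mathbf v)=(\log v_l)_l+\eta(\log v_i,\ \kappa\log v_j)\,\mathbf e_i,\qquad h_{\mathbf c}=\mathbf c^T\Psi.$$

With $x=\log v_i$ and $y=\kappa\log v_j$, the indices $i$ and $j$ contribute $c_i\,(x+y+\eta(x,y))$ to $h_{\mathbf c}$. So $h_{\mathbf c}$ is $\mathbf c$-monotone. The map $\Psi$ is a homeomorphism of $S$ onto $R^n$, and $\eta$ is bounded. Hence Lemma 1 gives an admissible rule.

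Suppose that this rule were the restriction of a Bregman rule. Consider a circuit with $c_i\ne0$ and vary only $v_i$ and $v_j$. Then $x+y+\eta(x,y)$ would have the same level sets as some function $p(x)+q(y)$. This gives

$$p(1)+q(0)=p(0)+q(1),\qquad p(2)+q(0)=p(0)+q(2),$$

and hence $p(2)+q(1)=p(1)+q(2)$. That contradicts $\eta(2,1)\ne0=\eta(1,2)$. □

**Proof of Corollary 3.** (i) There are finitely many sets of sign vectors, and a sign-rigid kernel is determined by its sign vectors up to rescaling.

If no maximal minor vanishes, all nearby matrices are sign-equivalent to $A$. Their kernels fill an open subset of a Grassmannian of dimension $r(n-r)$. The rescalings form a smooth image of $R^{n-1}$, and

$$r(n-r)-(n-1)=(r-1)(n-r-1)>0.$$

So $A$ is not sign-rigid.

(ii) The matroid of a totally unimodular matrix is binary. By Brylawski and Lucas (1976), any two real representations of a binary matroid differ by row operations and nonzero column factors. So a sign-equivalent $B$ has $\ker B=D\ker A$ with $D$ nonsingular and diagonal.

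Sign-equivalence makes the sign of $d_j$ constant on the support of each circuit, and hence on each connected component of the matroid. The kernel is a direct sum over these components, so $D$ may be taken positive.

The matrix of row and column sums of a table is totally unimodular, and its row space consists of the arrays $(s_i+t_j)$. A nonzero array of this form has a nonzero entry in every row or in every column. So the matrix is diffuse when there are at least three rows and three columns. □
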